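# Exact Limits of Continual Learning Against Non-shifted Feature Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) is known to converge when zero-mean poisoning with per-task budget $M=o(T)$ corrupts the labels of $T$ tasks. The threat model behind this guarantee also lets the adversary corrupt features, and that case has no convergence theory. In this paper, we determine how far the guarantee extends. For continual linear regression on any bounded, stationary, rapidly mixing task stream and any $M\ge1$, the minimax risk over all learners is
$$\Theta\big(\min\{1,\;M\,T^{-1/(2^k-1)}\}\big),$$
where $k$ is the lowest order of cross-task moments that identifies the model. Every $k\in\{1,2,\dots,\infty\}$ occurs. With identically distributed samples in each task and at least two features, no learner tolerates $M=\Omega(T^{1/3})$. If the tasks are also independent, any fixed positive budget prevents convergence. The lower bound comes from an attack whose variance follows an ARCH recursion, and a one-pass defense attains it without knowing $M$ or $k$. We also determine the number of tasks needed at fixed confidence, and show that reversing a stream can change the optimal squared error from $1/T$ to $T^{-2^{-b}}$, for any integer $b\ge1$.

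## 1 Introduction

Continual linear regression is a standard model for the theory of CL (Evron et al., 2022). On clean data, a suitable quadratic regularizer matches joint training (Zhao et al., 2024). Hu & Duan (2026) added an adversary to this model and classified poisoning attacks by frequency, magnitude and pattern. They proved that regularization-based methods can fail against frequent attacks that are shifted or have budget $M=\Omega(T)$. They list the remaining frequent attacks, which have conditional mean zero and $M=o(T)$, as defensible.

However, their adversary may perturb both features and labels, whereas their convergence theorem assumes clean features. Zero-mean feature noise acts as a ridge penalty (Bishop, 1995), also when it is adversarial (Li et al., 2022), so it biases least squares. In Gaussian errors-in-variables models it can destroy identifiability (Reiersøl, 1950). The classical remedy for dependent data is to use lagged observations as instruments (Reiersøl, 1941; Griliches & Hausman, 1986). These results do not determine the budget that a given task stream can withstand.

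The closest quantitative results concern noise that is generated independently for each observation. There, recovering a moment of order $k$ costs the $k$-th power of the noise variance. This holds in multi-reference alignment (Bandeira et al., 2020) and under componentwise local privacy (Amorino & Gloter, 2023). For $k=2$ it holds for locally private time series (Butucea et al., 2025; Issartel & Roueff, 2026). We show that a poisoning adversary, who can also choose *when* to spend its variance, raises the exponent from $k$ to exactly $2^k-1$. Table 1 summarizes the consequences.

**Table 1.** Risk under frequent non-shifted attacks, for sufficiently large $M$. All rates are capped at a constant.

| Poisoned data | Task stream | Result |
|---|---|---|
| Labels | Stationary instance | $O(M/T)$ (Hu & Duan, Thm. 5.3) |
| Features and labels | Order $k$ | $\Theta(M/T^{1/(2^k-1)})$ (Thms. 3.1, 4.1) |
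| Features and labels | Persistent domains, $p\ge2$ | $\Theta(M/T^{1/3})$ (Sec. 6) |
| Features and labels | One fixed distribution, $p\ge 2$ | No convergence (Sec. 6) |
| Both, with a conditional budget | Order $k<\infty$ | $\Theta(M^k/T)$ (Thm. 5.2) |

Two questions guide this paper:

*(i) What is the largest non-shifted budget that any learner can tolerate once features are poisoned?*

*(ii) Can a continual learner reach this limit without knowing the stream or the budget?*

Our contributions are as follows.

- *A limit for all learners.* Section 3 gives a lower bound for each stream. It holds even if the learner stores all data and knows the law of the clean features.
- *A matching defense.* Section 4 attains the bound in one pass, with no logarithmic loss.
- *Sharp rates at fixed confidence.* Section 5 shows that instruments from later tasks cost more than instruments from earlier ones. It also shows that the exponent returns to $k$ if the budget must hold after every history.
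- *Examples.* Section 6 evaluates the rates for standard data models and realizes every exponent.

## 2 System Model and Problem Formulation

We first specify the task stream and the adversary, and then define the quantity that governs the rates.

### 2.1 Continual Learning Model

**Assumption 2.1.** Task $t$ has features $X_t\in\mathbb R^{n\times p}$ and labels $y_t=X_tw^*+\varepsilon_t$, where $\|w^*\|\le1$. Each row $x_t^r$ of $X_t$ has norm at most $1/2$. The vectors $\varepsilon_t\in[-1/2,1/2]^n$ are i.i.d., have mean zero, and are independent of the features. The stream $(X_t)_{t\in\mathbb Z}$ is stationary, and
$$\sum_{D\ge1}D^q\beta(D)<\infty\quad\text{for every }q.$$
Here $\beta(D)$ is the total variation (TV) distance between the joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge D}$ and the product of their laws. We set $\beta(0)=1$.

The mixing condition covers independent tasks, and domain-incremental streams whose domain follows a finite, irreducible, aperiodic Markov chain. We view $Z_t=(X_t,y_t)$ as a vector in $[-1,1]^d$, where $d=n(p+1)$. Throughout, positive constants $c,C$, and those hidden in $\Theta(\cdot)$, depend only on $n$, $p$ and the law of the feature stream.

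### 2.2 Attack Model

We use the non-shifted adversary of Hu & Duan (2026, Section 2.2). The learner receives $\tilde Z_t=Z_t+\eta_t\in\mathbb R^d$. The perturbation $\eta_t$ is a function of $Z_1,\dots,Z_t$ and of random seeds $U_0,\dots,U_t$, which are independent of each other and of the clean data. With $\mathcal I_t=\sigma(Z_1,\dots,Z_t,U_0,\dots,U_{t-1})$, an attack has *budget $M$* if
$$\mathbb E[\eta_t\mid\mathcal I_t]=0,\qquad \mathbb E\|\eta_t\|^2\le M\qquad\text{for all }t\le T. \tag{1}$$
The minimax risk is
$$\mathcal R^*(T,M)=\inf_{w_T}\ \sup_{\|w^*\|\le1}\ \sup_{\text{attacks}}\ \mathbb E\|w_T-w^*\|^2 .$$
The infimum is over all randomized functions of $\tilde Z_1,\dots,\tilde Z_T$. It therefore includes regularization, replay and joint training.

### 2.3 Instrument Order

Zero-mean noise can inflate the square of an entry. It does not bias an integrable product of entries taken from distinct tasks. This motivates the following definitions.

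**Definition 2.2.** An *instrument* $\phi$ consists of a row index $r$, a finite set of nonzero lags, and one entry of the feature matrix for each lag. Let $\Phi_t$ be the product, over these lags $s$, of the chosen entry of $X_{t+s}$. The empty product is $1$. Define
$$g_\phi=\mathbb E[\Phi_t\,x_t^r]\in\mathbb R^p,\qquad h_\phi=\mathbb E[\Phi_t\,y_t^r]=g_\phi^\top w^* .$$
An instrument with $a$ negative and $b$ positive lags has *type* $(a,b)$ and *order* $a+b+1$. Its *radius* is its largest absolute lag, or $0$ if it has no lags.

**Definition 2.3.** The *order of the stream* is the smallest $k$ such that the vectors $g_\phi$ of order at most $k$ span $\mathbb R^p$. If there is no such integer, then $k=\infty$. We write $\alpha_k=1/(2^k-1)$ and $\alpha_\infty=0$.

Thus $k=1$ means that $\mathbb EX_0$ has rank $p$, and $k\le2$ means that means and lagged second moments together identify $w^*$.

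## 3 Fundamental Limits Under Non-shifted Feature Poisoning

**Theorem 3.1.** *For every stream of order $k\in\{1,2,\dots,\infty\}$, every $M>0$ and every $T\ge1$,*
$$\mathcal R^*(T,M)\ge c\min\{1,\;M\,T^{-\alpha_k}\}.$$
*The bound is achieved by an attack that depends on neither $w^*$ nor the learner.*

The proof is in Appendix B. Here we define the attack and explain the exponent.

The first ingredient is unbiased randomized rounding, of the kind used in local privacy (Duchi et al., 2018). For $z\in[-1,1]^d$, let $\operatorname{Round}(z)$ equal $\pm d\,e_i$ with probability $(1\pm z_i)/(2d)$, for $i=1,\dots,d$. It has mean $z$ and norm $d$, and its law is affine in $z$. Hence $j$ rounded tasks reveal only cross-task moments of order at most $j$.

The second ingredient is an erasure schedule driven by an ARCH recursion (Engle, 1982; Robinson, 1991). Fix $m\ge1$ and $\delta\in(0,1]$, and split $Z_t=Z_t^0+\delta Z_t^1$ in one of two ways.

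- *Blind split:* $\delta=1$, $Z_t^0=0$ and $Z_t^1=Z_t$.
- *Informed split*, for $\|w^*\|\le\delta$: $Z_t^0=(X_t,\varepsilon_t)$ and $Z_t^1=(0,X_tw^*/\delta)$.

Theorem 3.1 uses the blind split, and Section 5 uses the informed one. At time $t$, the adversary computes
$$u_t=m+\sum_{s=1}^{t-1}\frac{\xi_s^2}{16(t-s)^2}. \tag{2}$$
It then draws one of three outcomes, independently of the clean data.

| Outcome | Probability | Scale $\xi_t$ | Released task $\tilde Z_t$ |
|---|---|---|---|
| Plain | $1/(2u_t)$ | $2u_t$ | $\xi_t\operatorname{Round}(Z_t^0)$ |
| Marked | $\delta^2/(2u_t)$ | $2u_t/\delta$ | $\xi_t\operatorname{Round}(Z_t^1)$ |
| Erased | the remainder | $0$ | $0$ |

A task *survives* if it is plain or marked. Lemma B.1 shows that this attack is non-shifted and has budget $8d^2m$.

To see the exponent, take $\delta=1$. A typical task survives with probability about $1/m$. Because survival is rare, the adversary can afford variance $m^2$ just after it. A second nearby task then survives with probability about $m^{-2}$, a third with probability about $m^{-4}$, and so on. The learner needs $k$ nearby survivors, and these appear only once in about $m^{1+2+\dots+2^{k-1}}=m^{2^k-1}$ tasks.

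## 4 Clipped Instrument Defense

We now show that Theorem 3.1 is tight on every stream.

### 4.1 Design of the Defense

The defense estimates the equations $g_\phi^\top w=h_\phi$ and solves them by weighted least squares. Products of poisoned entries can have arbitrarily large variance under (1), so we clip each factor. The clipping levels are squared from one factor to the next, mirroring the attack.

Fix a window length $L$, and let $\phi$ have order $j$ and radius at most $L$. List its lags, together with $0$, as $s_1<\dots<s_j$. Each of the $p+1$ entries of $(g_\phi,h_\phi)$ has the form $\mathbb E[z_{t,1}\cdots z_{t,j}]$, where $z_{t,i}$ is a fixed entry of $Z_{t+s_i}$. Let $\tilde z_{t,i}$ be its poisoned value, and let $[\cdot]_B$ denote clipping to $[-B,B]$. With $T'=T-2L$, we estimate the entry by
$$\hat Q=\frac1{T'}\sum_{t=L+1}^{T-L}\ \prod_{i=1}^j[\tilde z_{t,i}]_{B_i}. \tag{3}$$

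**Algorithm 1** (inputs $T$ and $L$).

1. For each instrument $\phi$ of radius $\ell\le L$ and order $j$, set $N_\phi=T^{\alpha_j}$ and $\omega_\phi=(2+2np)^{-2\ell}$.
2. As tasks arrive, accumulate (3) with $B_i=N_\phi^{2^{i-1}}$ for $i<j$ and $B_j=\infty$.
3. Clip each resulting average to $[-1,1]$ to obtain $(\hat g_\phi,\hat h_\phi)$.
4. Return $w_T\in\arg\min_{\|w\|\le1}\sum_\phi\omega_\phi N_\phi(\hat g_\phi^\top w-\hat h_\phi)^2$.

The algorithm stores the last $2L+1$ tasks and $d(1+np)^{2L}$ running sums.

### 4.2 Theoretical Analysis of the Defense

**Theorem 4.1.** *For every stream of order $k$ there is an $L_0$ with the following property. If $L_0\le L\le T/4$ and $M\ge1$, then against every attack of budget $M$, Algorithm 1 satisfies*
$$\mathbb E\|w_T-w^*\|^2\le C\min\{1,\;M\,T^{-\alpha_k}\},$$
*where $C$ does not depend on $L$. Consequently, for all $M\ge1$ and $T\ge1$,*
$$\mathcal R^*(T,M)=\Theta\big(\min\{1,\;M\,T^{-\alpha_k}\}\big).$$

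The proof is in Appendix C. For $M\ge1$, convergence is therefore possible exactly when $M=o(T^{\alpha_k})$. The choice $L=\lfloor\log\log T\rfloor$ gives a single learner that attains the optimal rate on every stream, without knowing $M$, $k$ or the feature law. For fixed $n$ and $p$, it stores polylogarithmically many numbers.

## 5 Sharp Rates at Fixed Confidence and Under Conditional Budgets

When $M\ll T^{\alpha_k}$, the adversary of Theorem 3.1 launches its attack only with small probability. To remove the effect of such rare failures, we now ask for error below $\delta$ with probability $2/3$. Define the *cost* of an instrument of type $(a,b)$ as
$$\kappa_{a,b}(M,\delta)=\frac{M^{2^{a+b+1}-1}}{\delta^{\,2^{b+1}}}.$$
Let $\kappa^*(M,\delta)$ be the smallest level such that the vectors $g_\phi$ with cost at most that level span $\mathbb R^p$.

**Theorem 5.1.** *Let $k<\infty$, $M\ge8d^2$ and $\delta\in(0,1]$.*

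*(a) If $T\le c\,\kappa^*(M,\delta)$, then every learner has $\mathbb P(\|w_T-w^*\|\ge\delta)>1/3$ for some $w^*$ and some attack of budget $M$.*

*(b) If $T\ge C\kappa^*(M,\delta)$, then a one-pass learner, which may depend on $M$, $\delta$ and the feature law, has $\mathbb P(\|w_T-w^*\|\ge\delta)\le1/3$ for every $w^*$ and every such attack.*

The proof is in Appendix D.1. For constant $\delta$, the required number of tasks is $\Theta(M^{2^k-1})$, so the critical budget is the same as before. The dependence on $\delta$ distinguishes past from future. Earlier tasks are fixed before $\eta_t$ is drawn, so clipping them leaves the estimating equation valid. Later tasks are poisoned with knowledge of $\eta_t$, and each one doubles the exponent of $1/\delta$.

The next theorem identifies the cause of the exponent $2^k-1$: constraint (1) lets the adversary move variance between histories.

**Theorem 5.2.** *Replace the budget in (1) by the requirement $\mathbb E[\|\eta_t\|^2\mid\mathcal I_t]\le M$ almost surely. For $k<\infty$ and $M\ge8d^2$, the minimax risk is then $\Theta(\min\{1,M^k/T\})$.*

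The proof is in Appendix D.2. This exponent agrees with the independent-noise results cited in Section 1. Even against this weaker adversary, the full range $M=o(T)$ is defensible only when $k=1$.

## 6 Examples

We first evaluate the order for standard data models.

**Proposition 6.1.**

*(a) If the rows of $X_t$ are identically distributed and $p\ge2$, then $k\ge2$.*

*(b) If the tasks are also independent, then $k=\infty$.*

*(c) For any stream, if $\mathbb E[X_{-1}^\top X_0]$ is nonsingular, then $k\le2$.*

Part (a) applies whenever the samples of each task are drawn from one task distribution. In that case no learner converges against $M=\Omega(T^{1/3})$. Part (b) covers i.i.d. sampling from a single distribution, where any fixed $M>0$ prevents convergence.

For part (c), take finitely many domains whose feature means $\mu$ span $\mathbb R^p$, with $p\ge2$. Each task keeps the previous domain with probability $\tau\in(0,1)$ and otherwise draws a uniform one. Its rows are i.i.d. from that domain. Then
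$$\mathbb E[X_{-1}^\top X_0]=n\big(\tau\,\mathbb E[\mu\mu^\top]+(1-\tau)\,\mathbb E[\mu]\,\mathbb E[\mu]^\top\big)\succ0 .$$
Hence $k=2$, and the minimax risk is $\Theta(\min\{1,M/T^{1/3}\})$. At $\tau=0$, part (b) applies instead, so it is the persistence of domains that makes defense possible.

**Proposition 6.2.**

*(a) For every $k\in\{1,2,\dots,\infty\}$ there is a stream of order $k$ with $n=p=1$ and $X_t\in\{\pm1/2\}$.*

*(b) For every $(a,b)\neq(0,0)$ there is a stream with $n=1$, $p=2$ and $\kappa^*=\kappa_{a,b}$. Its time reversal has $\kappa^*=\kappa_{b,a}$.*

Both propositions are proved in Appendix E. In Proposition 6.2(a), every task of every stream has the same Hessian, and least squares has risk at most $(1+4M)/T$ under label poisoning. Thus the clean Hessians do not determine robustness to feature poisoning. In Proposition 6.2(b), take $a=0$ and fix $M\ge 8d^2$. The optimal squared error at confidence $2/3$ has order $T^{-2^{-b}}$, while for the reversed stream it has order $1/T$.

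## 7 Conclusion

For non-shifted attacks on features and labels, the defensible budget is $o(T^{1/(2^k-1)})$, and a one-pass learner reaches this limit. The range $M=o(T)$ known for labels carries over only when $k=1$.

Our results assume bounded clean data and a stationary mixing stream. The constants depend on the stream, and we have not optimized their dependence on dimension. The attack is also easy to notice, although noticing it does not help the learner estimate $w^*$. Dimension-uniform rates and attacks that must remain undetected are left open.

## Appendix A. A Finite Set of Instruments

We compare types coordinatewise. The following lemma makes our constants uniform over directions, budgets and accuracies.

**Lemma A.1.** *There is a finite set $F$ of instruments such that every $g_\phi$ of type $(a,b)$ lies in the span of the vectors $g_\psi$ with $\psi\in F$ of type at most $(a,b)$.*

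*Proof.* Let $V(a,b)$ be the span of all $g_\phi$ of type at most $(a,b)$. These spaces increase with $(a,b)$. For each $i\in\{1,\dots,p\}$, the set $\{(a,b):\dim V(a,b)\ge i\}$ has finitely many minimal elements, as does every subset of $\mathbb N^2$. For each such element $(a',b')$, put into $F$ instruments of type at most $(a',b')$ that give a basis of $V(a',b')$.

Suppose $\dim V(a,b)=i\ge1$. Some minimal element $(a',b')\le(a,b)$ has $\dim V(a',b')\ge i$, and hence $V(a',b')=V(a,b)$. ∎

For a unit vector $v$, let $\mathcal T(v)$ be the set of types of those $\psi\in F$ with $g_\psi^\top v\ne0$.

## Appendix B. Proof of Theorem 3.1

The *schedule* is the sequence of outcomes (plain, marked or erased). It determines every $u_t$ and $\xi_t$. It is independent of the clean data, and its law does not depend on $w^*$.

**Lemma B.1.** *For either split, $\mathbb E[\eta_t\mid\mathcal I_t]=0$, $\mathbb E[\|\eta_t\|^2\mid\mathcal I_t]\le4d^2u_t$ and $\mathbb Eu_t\le2m$.*

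*Proof.* The outcome probabilities are valid because $u_t\ge1$. From their definition,
$$\mathbb E[\tilde Z_t\mid\mathcal I_t]=Z_t^0+\delta Z_t^1=Z_t,\qquad \mathbb E[\xi_t^2\mid\mathcal I_t]=2u_t+2u_t=4u_t .$$
Since $\|\tilde Z_t\|=d\,\xi_t$ and a variance is at most the second moment, the first two claims follow. The third follows by induction from (2):
$$\mathbb Eu_t\le m+\sum_{i\ge1}\frac{8m}{16i^2}=m\Big(1+\frac{\pi^2}{12}\Big)\le2m.\qquad∎$$

Let $j=a+b+1$. We call $t_1<\dots<t_j$ an *$(a,b,D)$-cluster* if consecutive times differ by at most $D$, all these tasks survive, and $t_{a+1}$ is marked. Let $n_{a,b,D}$ be the number of such clusters in $\{1,\dots,T\}$.

**Lemma B.2.** $\mathbb E\,n_{a,b,D}\le T\,D^{j-1}\,\delta^{2^{b+1}}(4D^2/m)^{2^j-1}$.

*Proof.* There are at most $TD^{j-1}$ tuples with the required gaps. Fix one. If $t_i$ survives, then (2) gives $u_{t_{i+1}}\ge u_{t_i}^2/(4D^2)$. If $t_i$ is marked, this bound gains a factor $\delta^{-2}$. Define
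$$\lambda_1=\frac m{4D^2},\qquad \lambda_{i+1}=\begin{cases}\lambda_i^2,& i\ne a+1,\\ \lambda_i^2/\delta^2,& i=a+1.\end{cases}$$
By induction, $u_{t_i}/(4D^2)\ge\lambda_i$ whenever $t_1,\dots,t_{i-1}$ have the required outcomes. Given any such history, $t_i$ survives with probability at most $1/\lambda_i$ and is marked with probability at most $\delta^2/\lambda_i$. The tuple is therefore a cluster with probability at most $\delta^2\prod_{i=1}^j\lambda_i^{-1}$.

In this product, the exponent of $4D^2/m$ is $\sum_{i=1}^j2^{i-1}=2^j-1$. The exponent of $\delta$ is $2+\sum_{i=1}^b2^i=2^{b+1}$. ∎

Fix a unit vector $v$. Let $P_\theta$ be the law of the poisoned data when $w^*=\theta\delta v$, for $\theta\in\{\pm1\}$.

**Lemma B.3.** *For either split, and any schedule that is independent of the clean data and has the same law under both hypotheses,*
$$\mathrm{TV}(P_+,P_-)\le4\sum_{(a,b)\in\mathcal T(v)}\ \sum_{D\ge1}\beta(D-1)\,\mathbb E\,n_{a,b,D}.$$

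*Proof.* By convexity of TV, it suffices to prove the bound for a fixed schedule. Let $\mathcal S$ be its set of survivors. The data are a function of the rounded symbols $(\rho_t)_{t\in\mathcal S}$.

The law of $\operatorname{Round}(z)$ is affine in $z$, and the noise vectors are independent and centered. So, given the features, the symbols are independent, with
$$\mathbb P(\rho_t=\rho\mid\text{features})=f_t(\rho,X_t)+\theta\,f'_t(\rho,X_tv).$$
Here $f_t$ is affine in $X_t$, $f'_t$ is linear in $X_tv$, and $f'_t=0$ at plain times.

Give each marked time its own sign $\theta_t$, and flip these signs one at a time to pass from $P_+$ to $P_-$. We bound the TV distance $\Delta_t$ caused by the flip at a marked time $t$.

Call a set $J$ with $t\in J\subseteq\mathcal S$ *safe* if there is no $(a,b)\in\mathcal T(v)$ such that $J$ has at least $a$ elements before $t$ and at least $b$ after it. We claim that the flip leaves the law of $(\rho_s)_{s\in J}$ unchanged when $J$ is safe. Each probability changes by
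$$\pm2\,\mathbb E\Big[f'_t(\rho_t,X_tv)\prod_{s\in J\setminus\{t\}}\big(f_s(\rho_s,X_s)+\theta_sf'_s(\rho_s,X_sv)\big)\Big].$$
Expanding the affine factors gives a linear combination of numbers $g_\phi^\top v$, where the lags of $\phi$ lie in $J-t$. Each of these numbers vanishes by safety and Lemma A.1, which proves the claim. In particular, $\Delta_t=0$ if $\mathcal S$ is safe.

Suppose that $\mathcal S$ is not safe. Let $J_D$ be the maximal run of survivors that contains $t$ and has consecutive gaps at most $D$. Let $D\ge1$ be the least value for which $J_D$ is not safe. We show that
$$\Delta_t\le4\beta(D-1).$$
For $D=1$ this holds because $\beta(0)=1$. For $D\ge2$, the run $J_{D-1}$ is safe, and all other survivors are at distance at least $D$ from it. Split the survivors' features into three groups: before, inside and after this run. Two applications of the definition of $\beta$ show that their joint law is within $2\beta(D)$ of the product of the three marginals. Under that product law, the flip changes nothing. Hence $\Delta_t\le4\beta(D)\le4\beta(D-1)$.

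Finally, since $J_D$ is not safe, it contains an $(a,b,D)$-cluster with $(a,b)\in\mathcal T(v)$ and $t_{a+1}=t$. Charge $\Delta_t$ to this cluster. No cluster is charged twice, so summing over marked times proves the lemma. ∎

The set $F$ is finite, and $\beta$ is summable against every polynomial. Lemmas B.2 and B.3 therefore give a constant $C_1\ge1$, independent of $v$, $m$, $\delta$ and $T$, such that
$$\mathrm{TV}(P_+,P_-)\le\frac{C_1T}{\min_{(a,b)\in\mathcal T(v)}\kappa_{a,b}(m,\delta)} . \tag{4}$$
The right side is $0$ if $\mathcal T(v)$ is empty.

We also use Le Cam's two-point argument. Since $\|w-\delta v\|^2+\|w+\delta v\|^2\ge2\delta^2$ for all $w$, every learner satisfies
$$\tfrac12\sum_{\theta=\pm1}\mathbb E_\theta\|w_T-\theta\delta v\|^2\ge\delta^2\big(1-\mathrm{TV}(P_+,P_-)\big). \tag{5}$$

*Proof of Theorem 3.1.* Choose a unit vector $v$ orthogonal to every $g_\phi$ of order less than $k$. Then all types in $\mathcal T(v)$ have order at least $k$, and $\mathcal T(v)$ is empty if $k=\infty$.

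Use the blind split with $m=(2C_1T)^{\alpha_k}\ge1$. By (4), $\mathrm{TV}(P_+,P_-)\le1/2$. By (5), the average risk over $w^*=\pm v$ is at least $1/2$.

Now let the adversary use $U_0$ to launch this attack with probability $q=\min\{1,M/(8d^2m)\}$, and otherwise leave all tasks clean. By Lemma B.1, the resulting attack satisfies (1). Its average risk is at least $q/2\ge c\min\{1,MT^{-\alpha_k}\}$. ∎

## Appendix C. Proof of Theorem 4.1

Consider (3) for an instrument of order $j$ and radius $\ell$. Put $\Pi_i=B_1\cdots B_i$, with $\Pi_0=1$, and define
$$Q_i=\frac1{T'}\sum_{t=L+1}^{T-L}\ \prod_{l\le i}[\tilde z_{t,l}]_{B_l}\prod_{l>i}z_{t,l}.$$
Then $Q_j=\hat Q$, and $\mathbb EQ_0$ is the moment being estimated.

**Lemma C.1.** *Let $M\ge1$. Then $\operatorname{Var}Q_0\le C(1+\ell)/T'$. Moreover, $Q_i-Q_{i-1}=A_i+R_i$, where*
$$\mathbb EA_i^2\le\Pi_{i-1}^2M/T',\qquad \mathbb E|R_i|\le\Pi_{i-1}M/B_i .$$

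*Proof.* The summands of $Q_0$ are bounded by $1$. Two summands at distance $D>2\ell$ have covariance at most $2\beta(D-2\ell)$. This gives the variance bound.

Write $\eta_{t,i}=\tilde z_{t,i}-z_{t,i}$ and $W_t=\prod_{l<i}[\tilde z_{t,l}]_{B_l}\prod_{l>i}z_{t,l}$, so that $|W_t|\le\Pi_{i-1}$. Set
$$A_i=\frac1{T'}\sum_tW_t\,\eta_{t,i},\qquad R_i=\frac1{T'}\sum_tW_t\big([\tilde z_{t,i}]_{B_i}-\tilde z_{t,i}\big).$$
Let $\mathcal G_s$ be generated by all clean data, past and future, together with $U_0,\dots,U_{s-1}$. The seed $U_s$ is independent of $\mathcal G_s$, so $\eta_s$ has the same conditional law given $\mathcal G_s$ as given $\mathcal I_s$. Also, $W_t$ is $\mathcal G_{t+s_i}$-measurable. The summands of $A_i$ are therefore martingale differences, each with second moment at most $\Pi_{i-1}^2M$.

For $R_i$, use $(|x|-B)_+\le x^2/(4B)$ and $\mathbb E\tilde z_{t,i}^2\le1+M\le4M$. ∎

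*Proof of Theorem 4.1.* The squared error is always at most $4$, which settles the case $k=\infty$. Let $k<\infty$. Fix $p$ instruments of order at most $k$ whose vectors form a basis, and let $L_0$ be their largest radius.

*Step 1: error of one moment.* Let $\phi$ have order $j$ and radius $\ell$, and put $N=N_\phi$. The levels in Algorithm 1 give $\Pi_{i-1}=N^{2^{i-1}-1}$ for $i\le j$. Since $N^{2^j-1}=T$ and $T'\ge T/2$, Lemma C.1 yields
$$\mathbb EA_i^2\le\frac{2N^{2^j-2}M}{T}=\frac{2M}N,\qquad \mathbb E|R_i|\le\frac MN .$$
Let $V=Q_0-\mathbb EQ_0+\sum_iA_i$ and $R=\sum_iR_i$. After the final clipping to $[-1,1]$, the error is at most $|V|+\min\{2,|R|\}$. Its square is at most $2V^2+4|R|$.

Put $e_\phi^2=\|\hat g_\phi-g_\phi\|^2+(\hat h_\phi-h_\phi)^2$. Using $j\le2\ell+1$, $N\le T$ and $M\ge1$, we obtain
$$\mathbb Ee_\phi^2\le C(1+\ell)^2M/N_\phi .$$
There are at most $n(1+np)^{2\ell}$ instruments of radius $\ell$. Hence
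$$\sum_\phi\omega_\phi N_\phi\,\mathbb Ee_\phi^2\le CMn\sum_{\ell\ge0}4^{-\ell}(1+\ell)^2\le C'M. \tag{6}$$

*Step 2: least squares.* For every $\|w\|\le1$,
$$\big|(\hat g_\phi^\top w-\hat h_\phi)-g_\phi^\top(w-w^*)\big|\le\sqrt2\,e_\phi .$$
Apply this at $w_T$ and at $w^*$. The minimality of $w_T$ and the triangle inequality in the weighted $\ell_2$ norm give
$$\sum_\phi\omega_\phi N_\phi\big(g_\phi^\top(w_T-w^*)\big)^2\le8\sum_\phi\omega_\phi N_\phi e_\phi^2. \tag{7}$$
The $p$ basis instruments have $N_\phi\ge T^{\alpha_k}$ and fixed positive weights $\omega_\phi$. So the left side is at least $c\,T^{\alpha_k}\|w_T-w^*\|^2$. Taking expectations and using (6) proves the risk bound.

The formula for $\mathcal R^*$ follows by taking $L=L_0$ and applying Theorem 3.1. The finitely many horizons $T<4L_0$ are absorbed into the constant. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

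*(a)* The instruments of cost less than $\kappa^*(M,\delta)$ do not span $\mathbb R^p$. Choose a unit vector $v$ orthogonal to all of them. Use the informed split with $m=M/(8d^2)\ge1$, which has budget $M$ by Lemma B.1.

Since $F$ is finite, every $(a,b)\in\mathcal T(v)$ satisfies
$$\kappa_{a,b}(m,\delta)\ge c'\kappa_{a,b}(M,\delta)\ge c'\kappa^*(M,\delta).$$
For sufficiently small $c$, (4) then gives $\mathrm{TV}(P_+,P_-)\le1/4$. The open balls of radius $\delta$ around $\pm\delta v$ are disjoint, so the two failure probabilities sum to at least $3/4$. One of them is at least $3/8>1/3$.

*(b)* Cost increases with type. By Lemma A.1, $F$ therefore contains $p$ instruments of cost at most $\kappa^*$ whose vectors form the rows of an invertible matrix $G$. There are finitely many possible such matrices, so $\sigma_{\min}(G)\ge\gamma$ for a constant $\gamma>0$. Let $L$ be the largest radius in $F$.

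Let $\Lambda\ge1$ be a constant to be fixed below, and put $N=\Lambda M$. For a chosen instrument of type $(a,b)$ and order $j$, use (3) with
$$B_i=N\Pi_{i-1}\ \ (i\le a),\qquad B_i=N\Pi_{i-1}/\delta\ \ (a<i<j),\qquad B_j=\infty .$$
Collect the estimates into $\hat G$ and $\hat h$. Return $w_T=\hat G^{-1}\hat h$, or $0$ if $\hat G$ is singular.

Solving the recursion gives $\Pi_{j-1}=N^{2^{j-1}-1}\delta^{-(2^b-1)}$, so $\Pi_{j-1}^2=\delta^2\kappa_{a,b}(N,\delta)/N$. If the constant in the hypothesis $T\ge C\kappa^*$ is large enough in terms of $\Lambda$ and $F$, then $T'\ge\Lambda\,\kappa_{a,b}(N,\delta)$. Therefore
$$\Pi_i^2M/T'\le\delta^2/\Lambda^2\qquad(0\le i<j). \tag{8}$$
Lemma C.1 now gives
$$\mathbb E|Q_i-Q_{i-1}|\le\begin{cases}2/\Lambda,& i\le a,\\ 2\delta/\Lambda,& i>a.\end{cases} \tag{9}$$
Together with the bound on $\operatorname{Var}Q_0$, this shows that $\mathbb E\|\hat G-G\|_F\le C_2/\Lambda$, where $C_2$ does not depend on $\Lambda$.

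We next bound the residual $\hat h-\hat Gw^*$. For one instrument, let $Q_a^y$ and $Q_a^x\in\mathbb R^p$ be the values of $Q_a$ for the label and for the $p$ features. Then
$$Q_a^y-(Q_a^x)^\top w^*=\frac1{T'}\sum_t\varepsilon_t^r\prod_{l\le a}[\tilde z_{t,l}]_{B_l}\prod_{l>a+1}z_{t,l}.$$
The coefficient of $\varepsilon_t^r$ is bounded by $\Pi_a$. It is determined by the clean features, the seeds and $(\varepsilon_s)_{s<t}$. So the summands are martingale differences, and by (8) their average has second moment at most $\delta^2/\Lambda^2$. Adding the increments with $i>a$ from (9) gives $\mathbb E\|\hat h-\hat Gw^*\|\le C_3\delta/\Lambda$, where $C_3$ does not depend on $\Lambda$.

Take $\Lambda=\max\{1,\,12C_2/\gamma,\,12C_3/\gamma\}$. By Markov's inequality, with probability at least $2/3$ we have both $\|\hat G-G\|_F<\gamma/2$ and $\|\hat h-\hat Gw^*\|<\gamma\delta/2$. On this event, $\|w_T-w^*\|=\|\hat G^{-1}(\hat h-\hat Gw^*)\|<\delta$. ∎

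### D.2 Proof of Theorem 5.2

*Lower bound.* Choose $v$ orthogonal to every $g_\phi$ of order less than $k$. Use the informed split, but replace (2) by the constant $u_t=m=M/(8d^2)$. The first two claims of Lemma B.1 still hold, so the attack meets the conditional budget.

The outcomes are now independent. Hence $\mathbb En_{a,b,D}\le TD^{a+b}\delta^2m^{-(a+b+1)}$, and Lemma B.3 gives $\mathrm{TV}(P_+,P_-)\le CT\delta^2m^{-k}$. Take $\delta^2=\min\{1,m^k/(2CT)\}$. By (5), the risk is at least $\delta^2/2$.

*Upper bound.* Use $p$ instruments of order at most $k$ whose vectors form a basis, and let $L$ be their largest radius. We may assume $T\ge4L$, since otherwise the claimed bound is a constant.

Take every $B_i=\infty$ in (3). Then $R_i=0$ in the proof of Lemma C.1. Conditioning backward in time gives
$$\mathbb E\Big[\eta_{t,i}^2\prod_{l<i}\tilde z_{t,l}^2\Big]\le M(1+M)^{i-1}.$$
Thus $\mathbb EA_i^2\le M(1+M)^{i-1}/T'$, and $\mathbb Ee_\phi^2\le CM^k/T$. Least squares over the unit ball satisfies (7) with unit weights, so its risk is at most $C\min\{1,M^k/T\}$. ∎

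## Appendix E. Proofs for Section 6

*Proof of Proposition 6.1.* (a) Every vector of order one equals the common row mean, so these vectors span at most a line.

(b) By independence, $g_\phi=\mathbb E[\Phi_t]\,\mathbb E[x_t^r]$ lies on the same line for every $\phi$.

(c) Row $l$ of $\mathbb E[X_{-1}^\top X_0]$ is $\sum_r\mathbb E[(X_{-1})_{rl}\,x_0^r]$, which is a sum of vectors of type $(1,0)$. These vectors therefore span $\mathbb R^p$. ∎

*Proof of Proposition 6.2.* Both parts use one construction. Fix $j\ge2$. Concatenate i.i.d. blocks, each equally likely to be *short* (one task) or *long* ($j$ tasks), and take the stationary version. A long block carries $j$ uniform signs conditioned to have product $1$. The product of any nonempty proper subset of these signs has mean zero.

The resulting stream is a function of a finite Markov chain whose state is the current block and the position within it. This chain is irreducible, and it is aperiodic because short blocks occur. So the mixing condition holds.

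(a) For $k=1$, take $X_t=1/2$. For $k=\infty$, take i.i.d. uniform signs times $1/2$. Otherwise take $j=k$, give each short block an independent uniform sign, and let $X_t$ be half the sign at time $t$.

Given the block boundaries, a product of signs at distinct times has mean $1$ if those times form a union of whole long blocks, and mean $0$ otherwise. Hence all vectors of order less than $k$ vanish, while $\mathbb E[X_1\cdots X_k]>0$.

Under label poisoning, the least squares error on these streams is $\frac4T\sum_tX_t(\varepsilon_t+\eta_t)$. Its terms are orthogonal, so its second moment is at most $(1+4M)/T$, as stated in Section 6.

(b) Take $j=a+b+1$. A short block has feature $e_2/2$. In a long block, the sign multiplies $e_1/2$ at position $a+1$ and $e_2/2$ at every other position. The mean feature is a positive multiple of $e_2$, so the type $(0,0)$ instrument supplies this direction.

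Now condition on the block boundaries. The first coordinate of $X_t$ is nonzero only when $t$ is position $a+1$ of a long block. Its product with $\Phi_t$ then has mean zero unless $\phi$ uses every other position of that block. So a vector $g_\phi$ with nonzero first coordinate must have type at least $(a,b)$.

The instrument that takes the second coordinate at lags $-a,\dots,-1,1,\dots,b$ has type $(a,b)$ and a positive first coordinate. Hence $\kappa^*=\kappa_{a,b}$. Reversing time gives the same construction with $a$ and $b$ exchanged. ∎
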